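# Releasing the Hard-Wired Connections of a Recurrent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuan & Hornik (1991) obtain convergence of back-propagation in an Elman network by hard-wiring all connections into the recurrent units. In this paper we determine what learning can do when some of these connections are released. We fix a network of recurrent tanh units with a linear output unit, and a bounded i.i.d. input sequence whose support has nonempty interior. Only the target is varied. On any compact set of generic contractive weights, we show that the optimized mean squared error (up to an additive constant) and the mean search directions of back-propagation, truncated at finitely many depths, can simultaneously approximate an arbitrary smooth function and arbitrary smooth vector fields. For a suitable target and small learning rates, the on-line estimates therefore track any prescribed flow in a trapping region, with probability close to one. A single recurrent unit suffices for the Lorenz flow.

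## 1 Introduction

The state of a recurrent network depends on its connection weights through the whole history of the inputs. Ordinary back-propagation (BP), as used by Elman (1990), ignores this dependence, and truncated BP (Williams & Peng, 1990) follows it for a fixed number of steps only. Kuan & Hornik (1991) remove the difficulty by hard-wiring every connection that leads into a recurrent unit, a device now familiar from echo state networks (Jaeger, 2001). BP is then a true gradient method for the remaining weights. As the resulting fit depends on the hard-wired values, they suggest trying several and keeping the best.

This construction raises a question. Could some of the hard-wired connections be released, that is, trained by BP along with the others? One might expect that with few released weights, weak feedback and independent inputs, the search direction retains some relation to the mean squared error, or at least some structure which limits its dynamics. One might also expect the error of a small network to be a simple function of its hard-wired weights, which would help in searching over them.

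Two kinds of results bear on this question. Truncation is harmless in stable networks if the depth is increased or adapted during training (Miller & Hardt, 2019; Aicher, Foti, & Fox, 2019; Massé & Ollivier, 2020), and a truncated gradient is aligned with the true one as long as it exceeds the truncation error (Schiller & Müller, 2026). Merin (2026) reports good on-line performance even at depth one. On the other hand, there are particular systems for which neglecting the parameter dependence destroys convergence, see Ljung, Söderström, & Gustavsson (1975) and Tallec & Ollivier (2017). To our knowledge, the set of learning dynamics that a given network can exhibit has not been described.

We determine the closure of this set for networks in which all hidden units are recurrent tanh units and the output unit is linear. The weights range over an explicit open set which, up to symmetry, contains almost all weights with contractive feedback. The inputs are i.i.d. and bounded, with any fixed distribution whose support has nonempty interior. We find that as the target varies, the mean search directions are dense among *all* smooth vector fields. Moreover, the directions at finitely many truncation depths and the optimized error surface can be prescribed independently of each other, to any accuracy and up to an additive constant in the error. Thus one released weight can be driven to nearly its worst value, two can circle forever, and three can track the Lorenz flow. The targets depend on the prescribed behavior, and the network need not fit them well.

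Statements of this type are known for competing species (Smale, 1976) and for learning in games (Andrade, Frongillo, & Piliouras, 2021). For feedforward networks, Auer, Herbster, & Warmuth (1996) produce many local minima by designing the training set. Czarnecki, Osindero, Pascanu, & Jaderberg (2019) find arbitrary patterns in low-dimensional sections of the error surface by letting the network grow. In our results neither the network nor the input distribution changes with the pattern or the accuracy, and the approximation holds in all recurrent weights at once.

The paper is organized as follows. Section 2 describes the network and section 3 the learning algorithm. Section 4 contains the results and section 5 concludes. All proofs are in the appendix.

## 2 Hard-Wired Recurrent Networks

We consider a network with $k$ input units, $l$ recurrent hidden units and one output unit:

$$a_t=\Psi(Cx_t+Da_{t-1}+b),\qquad o_t=w'a_t+v. \tag{1}$$

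Here $\Psi$ applies the activation function $\psi$ to each component. The weights into the recurrent units form the vector

$$\omega=[\mathrm{vec}(C)',\mathrm{vec}(D)',b']'\in\mathbb R^p,\qquad p=l(k+l+1),$$

and $\beta=[w',v]'$ collects the output weights. If $\omega$ is held fixed, (1) is the network of Kuan & Hornik (1991) without purely feedforward hidden units; for these, see remark 3. (We write $|\cdot|$ for the euclidean norm and the associated operator norm, $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $c_1,\dots,c_l$ for the entries of the first column of $C$.)

The following conditions are used throughout.

**A.1.** $\{x_t\}_{t\in\mathbb Z}$ is i.i.d., and the support $S\subset\mathbb R^k$ of $x_t$ is compact and has nonempty interior.

**A.2.** $\psi=\tanh$, and $\omega$ ranges over the open set

$$\mathcal W=\{\omega:\ |D|<1,\ \ D_{ij}\neq0\text{ for all }i,j,\ \ 0<c_1<\dots<c_l\}.$$

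Renumbering the units and changing their signs brings almost every $\omega$ with $|D|<1$ into $\mathcal W$. The constraint $|\mathrm{vec}(D)|<1$ of Kuan & Hornik (1991) implies $|D|<1$. Note that $\mathcal W$ contains weights with arbitrarily weak feedback.

For $|D|<1$ the recursion (1) is a contraction. We write $a_t(\omega)$ for its stationary solution and $\Sigma(\omega)$ for the covariance matrix of $a_t(\omega)$.

**Lemma 2.1.** *Suppose that* A.1 *holds and* $\psi=\tanh$.

(a) *$a_t(\omega)$ is real analytic on $\{|D|<1\}$. Its $\omega$-derivatives of every order $r\ge0$ are jointly continuous in $\omega$ and $(x_t,x_{t-1},\dots)\in S^{\mathbb N}$. For each compact $K\subset\{|D|<1\}$ there is $\rho<1$ such that altering $x_{t-j},x_{t-j-1},\dots$ within $S$ changes each of these derivatives by $O(\rho^j)$, uniformly on $K$.*

(b) *$\Sigma(\omega)$ is positive definite for $\omega\in\mathcal W$.*

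By a *target* we mean a sequence $y_t=P(x_t,\dots,x_{t-m})$ with $Ey_t=0$, where $m$ is arbitrary and $P$ is a polynomial. Given a target and hard-wired weights $\omega$, the best output weights $\beta^*(\omega)$ are

$$w^*=\Sigma^{-1}E[a_ty_t],\qquad v^*=-w^{*\prime}Ea_t .$$

The optimized mean squared error is

$$Q(\omega)=E\,\big(y_t-w^{*\prime}a_t-v^*\big)^2. \tag{2}$$

A search over hard-wired values is an attempt to minimize $Q$.

## 3 Learning with Released Connections

For a direction $\lambda\in\mathbb R^p$ with blocks $C^\lambda,D^\lambda,b^\lambda$, define the $l\times p$ matrices $G_{t,s}$ by

$$G_{t,0}\lambda=\Lambda_t(C^\lambda x_t+D^\lambda a_{t-1}+b^\lambda),\qquad G_{t,s}=\Lambda_tD\,G_{t-1,s-1}, \tag{3}$$

where $\Lambda_t=\mathrm{diag}(1-a_{t,i}^2)$. Thus $G_{t,s}$ is the derivative of $a_t$ with respect to the weights used at time $t-s$. The full derivative $\sum_{s\ge0}G_{t,s}$ underlies the recurrent BP algorithm of Kuan, Hornik, & White (1994). BP of *depth* $n$ keeps the first $n$ terms, and depth one is ordinary BP.

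Let $\Pi$ be the coordinate projection onto those entries of $\omega$ which are released. With learning rates $\eta_t>0$, the on-line algorithm of depth $n$ is

$$\begin{aligned}
\hat a_t&=\Psi(\hat C_tx_t+\hat D_t\hat a_{t-1}+\hat b_t),\qquad \hat o_t=\hat w_t'\hat a_t+\hat v_t,\\
\hat\beta_{t+1}&=\hat\beta_t+\eta_t\,[\hat a_t',1]'\,(y_t-\hat o_t),\\
\hat\omega_{t+1}&=\hat\omega_t+\eta_t\,\Pi\sum_{s<n}\hat G_{t,s}'\hat w_t\,(y_t-\hat o_t).
\end{aligned} \tag{4}$$

Here $\hat G_{t,s}$ is computed from (3) with $\hat D_t$ and the stored activations, and $\hat a_t=0$ for $t<0$. For $\Pi=0$ we have the algorithm of Kuan & Hornik (1991), and for $\Pi=I$ and $n=1$ that of Elman (1990).

When the output weights are at their best values, the mean search direction is $\Pi\bar h_n(\omega)$, where

$$\bar h_n(\omega)=\sum_{s<n}E\big[G_{t,s}'w^*\,(y_t-w^{*\prime}a_t-v^*)\big]. \tag{5}$$

For a fixed target, $\bar h_n\to-\tfrac12\nabla Q$ as $n\to\infty$. We now ask what restrictions connect $Q,\bar h_1,\dots,\bar h_N$ for a fixed $N$.

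## 4 Approximation Properties of the BP Dynamics

For compact $K\subset\mathcal W$, let $\|f\|_{r,K}$ be the maximum over $K$ of the norms of the derivatives of $f$ of order at most $r$. Spaces of smooth maps on $\mathcal W$ carry the topology given by these seminorms.

Let $\mathcal G_0$ be the space of $l\times p$ matrices whose $i$th row vanishes outside the weights into unit $i$, for each $i$. By (3), $G_{t,0}\in\mathcal G_0$. For $N\ge1$ put

$$Z_t(\omega)=(a_t,G_{t,0},\dots,G_{t,N-1})\in\mathcal Z:=\mathbb R^l\times\mathcal G_0\times(\mathbb R^{l\times p})^{N-1}.$$

Universal approximation theorems combine many weight vectors to approximate a function of the inputs. In our first result the roles are exchanged.

**Theorem 4.1.** *Suppose that* A.1 *and* A.2 *hold, and let $N\geq1$. As $\{y_t\}$ ranges over all targets, the maps $\omega\mapsto E[Z_t(\omega)y_t]$ form a dense subspace of $C^\infty(\mathcal W;\mathcal Z)$.*

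**Remark 1.** Feedback is essential. If $D=0$, then $E[a_{t,i}y_t]$ depends only on the weights into unit $i$, and $E[G_{t,0}y_t]$ is just the derivative of $E[a_ty_t]$. The proof uses feedback as follows. A very large input resets the state, and the first order effect transmitted through a series of resets is the *product* of the effects transmitted between them. This multiplicative structure permits a Stone–Weierstrass argument in weight space. Large inputs enter only by analytic continuation, and the actual inputs remain in $S$.

The next result answers the question at the end of section 3.

**Theorem 4.2.** *Suppose that* A.1 *and* A.2 *hold. Let $q$ be a smooth function and $X_1,\dots,X_N$ be smooth vector fields on $\mathcal W$. For every compact $K\subset\mathcal W$, $r\ge0$ and $\epsilon>0$, there are a target and a constant $q_0$ such that*

$$\|Q-q-q_0\|_{r,K}\le\epsilon,\qquad \|\bar h_n-X_n\|_{r,K}\le\epsilon\quad(n=1,\dots,N).$$

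**Remark 2.** Taking $X_n=(-1)^n\nabla q$ gives a single target for which BP descends $Q$ at depths $1,3,5,\dots$ and ascends it at depths $2,4,6,\dots$, up to depth $N$, on any given compact set where $\nabla q\ne0$. The theorem also bears on the search over hard-wired values. Even for one unit, $Q$ can have any finite number of nondegenerate local minima, near prescribed points and in a prescribed order of merit.

**Remark 3.** Suppose that feedforward hidden units are added to (1), as in Kuan & Hornik (1991). Fix any values of their weights and of the output weights, with all $w_i\neq0$. The mean direction of ordinary BP for $\omega$ is then $E[G_{t,0}y_t]'w$ plus a term free of the target. By theorem 4.1, these directions are again dense among all smooth vector fields on $\mathcal W$.

We turn to the algorithm (4) itself, in which all learnable weights move simultaneously with a common learning rate. We impose the following conditions on the flow to be tracked.

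**B.1.** $X$ is a smooth vector field with compact support in $\mathcal W$ and $\Pi X=X$. Its flow is denoted by $\varphi_\tau$.

**B.2.** $L$ is an affine subspace obtained by fixing the weights which remain hard-wired. The set $B\subset\mathcal W\cap L$ is nonempty and compact, and for every $\tau>0$, $\varphi_\tau(B)$ lies in the interior of $B$ relative to $L$.

B.1 says that only released weights move, and B.2 that $B$ is a trapping region.

**Theorem 4.3.** *Suppose that* A.1, A.2, B.1 *and* B.2 *hold. Fix a depth $n$, a smooth function $q$ on $\mathcal W$, and $T,\epsilon>0$. Then there are a target and constants $q_0$, $\kappa>0$ and $\eta^*>0$ with the following properties.*

(a) *$|\kappa^{-2}Q-q-q_0|\le\epsilon$ on $B$.*

(b) *Let $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\eta^*$, and put $\tau_t=\kappa^2\sum_{i=0}^{t-1}\eta_i$. Start* (4) *at any $\hat\omega_0\in B$ and $\hat\beta_0=0$. Then with probability at least $1-\epsilon$, $\{\hat\beta_t\}$ is bounded, $\hat\omega_t$ always stays within $\epsilon$ of $B$, and*

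$$|\hat\omega_t-\varphi_{\tau_t-\tau_s}(\hat\omega_s)|\le\epsilon\qquad\text{for all }0\le s\le t\text{ with }\tau_t-\tau_s\le T.$$

**Remark 4.** The bound holds on all time windows at once, so it governs the limiting behavior. For small $\epsilon$ we obtain the following.

- With one released weight, let $B$ be an interval around $\omega^\dagger$, and near $B$ let $q=-|\omega-\omega^\dagger|^2$ and $X=\Pi(\omega^\dagger-\omega)$. The estimates eventually stay near $\omega^\dagger$, where the error is nearly the *largest* on $B$.
- With two released weights, let $B$ be an annulus around an attracting periodic orbit. The estimates circle forever and do not converge.
- With three released weights, let $X$ be a rescaled copy of the Lorenz (1963) field near a trapping ellipsoid $B$. The estimates follow Lorenz trajectories on every window. The network with $k=l=1$ has exactly three such weights.

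**Remark 5.** There is no conflict with the positive results cited in section 1. By (3), (5) and the Cauchy–Schwarz inequality,

$$|\bar h_n+\tfrac12\nabla Q|\le M\,\frac{|D|^n}{1-|D|}\,|w^*|\,Q^{1/2},$$

where $M$ depends only on $S$ and $l$. For weak feedback or large depth, the prescribed discrepancy is therefore small compared with $|w^*|Q^{1/2}$. Our theorems concern misspecified networks, which the theory of Kuan & Hornik (1991) allows, and make no claim about correctly specified ones. The proof gives no bound on the degree, memory length or size of the target, or on $\kappa$ and $\eta^*$.

## 5 Conclusions

If all connections into the recurrent units are hard-wired, BP is a gradient method for every target. For the networks and inputs described by A.1 and A.2, we have shown that not one of these connections can be released without losing this guarantee. In fact no restriction on the mean search direction that is closed under smooth approximation survives, however weak the feedback and whatever the fixed truncation depth. The same holds for the shape of the error as a function of the hard-wired weights. Guarantees for either way of choosing these weights must therefore use information about the target.

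It would be useful to know how complex a target has to be to produce a given flow. Our argument also leaves open the cases of inputs with finitely many values and of non-analytic activation functions.

## Appendix

Throughout, $M$ denotes a finite constant which may change from line to line. The first lemma is a variant of the independence properties used to identify networks from their outputs (Sussmann, 1992; Albertini & Sontag, 1993). The use of poles follows Fefferman (1994).

**Lemma A.** *Let $(c_j,s_j)$ be finitely many distinct real pairs with $c_j>0$. Then the constant $1$ and the functions $\psi^{(i)}(c_j\xi+s_j)$, $i=0,1,2$, are linearly independent over the polynomials in $\xi$.*

**Proof.** A linear relation extends to an identity of meromorphic functions. Suppose that some index $j$ occurs in it with a nonzero coefficient. Choose such a $j$ with $c_j$ largest, and then the largest $i$ whose coefficient $P_{ji}$ is nonzero. For every odd prime $m$, the point $\xi_m=(-s_j+\mathrm i\pi m/2)/c_j$ is a pole of order $i+1$ of $\psi^{(i)}(c_j\xi+s_j)$.

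If $\xi_m$ is also a pole for another index $j'$ occurring in the relation, then $s_{j'}/c_{j'}=s_j/c_j$ and $mc_{j'}/c_j$ is an integer. As the pairs are distinct, $0<c_{j'}/c_j<1$, so this happens for at most one prime for each $j'$. Hence $P_{ji}(\xi_m)=0$ for infinitely many $m$, a contradiction. Only the coefficient of $1$ remains, and it must vanish too. ∎

**Proof of lemma 2.1.** Choose $\max_K|D|<\rho_0<\rho<1$, and $\sigma\in(0,1)$ with $\rho_0/\cos^2\sigma\le\rho$. Let $V$ be the closed $\sigma$-neighborhood of $[-1,1]^l$ in $\mathbb C^l$. For $\omega$ in a small complex neighborhood of $K$, $x\in S$ and $a\in V$, we have $|D|\le\rho_0$ and $|\mathrm{Im}(Cx+Da+b)|\le\rho_0\sigma$. Also $|\psi'(u)|\le1/\cos^2\sigma$ for $|\mathrm{Im}\,u|\le\sigma$. Hence $a\mapsto\Psi(Cx+Da+b)$ maps $V$ into itself with Lipschitz constant $\rho$.

The iterates started anywhere in $V$ at time $t-j$ are therefore within $M\rho^j$ of $a_t(\omega)$, uniformly on this neighborhood. Those started at $0$ are holomorphic in $\omega$ and continuous in the inputs. Cauchy's estimates now give (a).

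If $w'a_t$ is almost surely constant, then by continuity it is constant on $S^{\mathbb N}$. By analyticity it stays constant when $x_t$ ranges over $\mathbb R^k$. Taking $x_t=\xi e_1$ in lemma A gives $w=0$, which proves (b). ∎

The continuous linear functionals on $C^\infty(\mathcal W;\mathcal Z)$ are the vector-valued distributions $\mathcal T$ with compact support in $\mathcal W$. In $\langle\mathcal T,\cdot\rangle$, the distribution always acts on the variable $\omega$. If $l=1$ we put $c_2=\infty$.

**Lemma B.** *Let $\gamma>0$, and suppose that $\min(2c_1,c_2)>\gamma$ on the support of $\mathcal T$. Let $F:\mathcal W\times[0,1]^l\to\mathcal Z$ be smooth, and suppose that*

$$\langle\mathcal T,F(\omega,e^{-2c_1\xi},\dots,e^{-2c_l\xi})\rangle$$

*does not depend on $\xi>0$. Then, with $F_1(\omega)=\partial_{\zeta_1}F(\omega,\zeta)|_{\zeta=0}$,*

$$\langle\mathcal T,\chi(c_1)F_1\rangle=0\qquad\text{for all }\chi\in C_c^\infty(-\infty,\gamma).$$

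**Proof.** Take a compact neighborhood $K$ of the support on which $\min(2c_1,c_2)>\gamma$, and $r$ such that $|\langle\mathcal T,f\rangle|\le M\|f\|_{r,K}$. By Taylor's formula,

$$F(\omega,\zeta)=F(\omega,0)+\zeta_1F_1(\omega)+\zeta_1^2R_1(\omega,\zeta)+\sum_{j\ge2}\zeta_jR_j(\omega,\zeta)$$

with smooth $R_j$. Substitute $\zeta_j=e^{-2c_j\xi}$. Differentiation in $\omega$ produces only powers of $\xi$, so the terms containing the $R_j$ are $O(e^{-2\gamma\xi})$ in $\|\cdot\|_{r,K}$. Letting $\xi\to\infty$ shows that the constant in the hypothesis equals $\langle\mathcal T,F(\omega,0)\rangle$. Hence $\langle\mathcal T,e^{-2c_1\xi}F_1\rangle=O(e^{-2\gamma\xi})$.

The entire function $\mathcal L(z)=\langle\mathcal T,e^{-z(c_1-\gamma)}F_1\rangle$ is thus bounded on the positive real axis. It also satisfies

$$|\mathcal L(z)|\le M(1+|z|)^re^{M|\mathrm{Re}\,z|}.$$

The Phragmén–Lindelöf principle, applied to $\mathcal L(z)/(1+z)^r$ in each of the two right quadrants, gives $|\mathcal L(z)|\le M(1+|z|)^r$ for $\mathrm{Re}\,z\ge0$.

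Now $\mathcal L$ is the Laplace transform of the compactly supported distribution $f\mapsto\langle\mathcal T,f(c_1-\gamma)F_1\rangle$ on $\mathbb R$. By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, theorem 7.3.1), a distribution whose transform obeys these two bounds is supported in $[0,M]$. This is the assertion. ∎

We need some further notation. A *string* $\mathbf x$ is a finite, possibly empty, sequence of arbitrary vectors in $\mathbb R^k$. Let $A_{\mathbf x}(\omega,a)$ be the state reached from the initial state $a\in\mathbb R^l$ after presenting $\mathbf x$. For a sign $\sigma=\pm$ put

$$U_{\mathbf x}(\omega,a)=DA_{\mathbf x}(\omega,a)+b,\qquad J_{\sigma,\mathbf x}(\omega,a)=\exp\big(-2\sigma U_{\mathbf x,1}(\omega,a)\big).$$

Let $\delta$ denote the partial derivative with respect to the first component of $a$. We claim that for all $\omega\in\mathcal W$, $i\le l$ and $m\ge0$,

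$$\delta U_{\mathbf x,i}(\omega,\mathbf 1)\ne0\quad\text{for a dense set of strings of length }m. \tag{a1}$$

Indeed, $\delta U_{\mathbf x}=D\Lambda_mD\cdots\Lambda_1De_1$. Let all entries of the string equal $\xi e_1$, and let $\xi\to\infty$. Since $\psi'(u)\sim4e^{-2u}$ and $c_1$ is the smallest $c_j$, each $\Lambda_j/(\Lambda_j)_{11}$ tends to $e_1e_1'$. A positive multiple of $\delta U_{\mathbf x}$ thus tends to $D_{11}^mDe_1$, which has no zero entry. Analyticity in $\mathbf x$ gives (a1).

**Lemma C.** *The algebra generated by the constants and the functions*

$$f_{\mathbf x}(\omega)=\delta J_{+,\mathbf x}(\omega,\mathbf 1),\qquad g_{\mathbf x}(\omega)=\delta J_{+,\emptyset}(\omega,-\mathbf 1)\,\delta J_{-,\mathbf x}(\omega,\mathbf 1),$$

*where $\mathbf x$ ranges over all strings, is dense in $C^\infty(\mathcal W)$.*

**Proof.** By the theorem of Nachbin (1949), an algebra of smooth real functions on an open subset of $\mathbb R^p$ is dense if it contains the constants, separates points, and has for each point and each nonzero direction a member with nonzero derivative in that direction.

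As $\delta U_{\emptyset,1}=D_{11}\neq0$, the functions $f_\emptyset$ and $g_\emptyset$ have no zeros. The function $f_{\mathbf x}$ is nonzero exactly where $\delta U_{\mathbf x,1}(\omega,\mathbf 1)$ is, and there

$$\frac{g_{\mathbf x}f_\emptyset}{f_{\mathbf x}g_\emptyset}=e^{4\ell_{\mathbf x}},\qquad\text{where}\quad \ell_{\mathbf x}(\omega):=\sum_jD_{1j}\big(A_{\mathbf x,j}(\omega,\mathbf 1)-1\big). \tag{a2}$$

For the rest of the proof the initial state is $\mathbf 1$. For the string $\mathbf x$ followed by the input $x+\xi e_1$, the function $\ell$ equals

$$\sum_jD_{1j}\Big(\psi\big(c_j\xi+(Cx+U_{\mathbf x})_j\big)-1\Big). \tag{a3}$$

Suppose that all generators agree at $\omega$ and $\tilde\omega$. By (a1), (a2) and continuity in the string, so do all $\ell_{\mathbf x}$. Apply lemma A to (a3). Since the $D_{1j}$ are nonzero and the $c_j$ are ordered, $Cx+U_{\mathbf x}$ is the same at $\omega$ and $\tilde\omega$ for all $x$ and $\mathbf x$. Hence $C=\tilde C$, all states $A_{\mathbf x}$ agree, and $(D-\tilde D)A_{\mathbf x}+b-\tilde b=0$. Lemma A with $\mathbf x=(\xi e_1)$ yields $\omega=\tilde\omega$.

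Suppose next that all generators have derivative zero at $\omega$ in the direction $\lambda$. In the same way, $\partial_\lambda\ell_{\mathbf x}=0$ for all $\mathbf x$. Differentiate (a3) and compare the coefficients of $\psi'$ by lemma A. This gives $\partial_\lambda(Cx+U_{\mathbf x})=0$ for all $x$ and $\mathbf x$. Hence $C^\lambda=0$, $\partial_\lambda A_{\mathbf x}=0$, and $D^\lambda A_{\mathbf x}+b^\lambda=0$. As before, $\lambda=0$. ∎

For a string $\mathbf z$ of length $N+1$, let $Z_{\mathbf z}(\omega,a)$ be the value of $Z_t$ at the end of the string when the network starts from $a$.

**Lemma D.** *For every $\omega\in\mathcal W$, the vectors $\delta Z_{\mathbf z}(\omega,\mathbf 1)$ span $\mathcal Z$.*

**Proof.** Write $\mathbf z=(x_{-N},\dots,x_0)$ and $u_t=Cx_t+Da_{t-1}+b$. Given directions $\lambda_0,\dots,\lambda_{N-1}$, put $\dot u_{-N}=0$ and, for $0\le s<N$,

$$\dot u_{-s}=C^{\lambda_s}x_{-s}+b^{\lambda_s}+D^{\lambda_s}\Psi(u_{-s-1})+D\Lambda_{-s-1}\dot u_{-s-1}. \tag{a4}$$

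Then $\sum_sG_{0,s}\lambda_s=\Lambda_0\dot u_0$.

Suppose that the $i$th component of (a4) vanishes for all strings, with initial state $\mathbf 1$. Regard it as a function of the first coordinate of $x_{-s-1}$, in which $\dot u_{-s-1}$ is affine. Lemma A shows that the $i$th rows of $C^{\lambda_s}$, $D^{\lambda_s}$ and $b^{\lambda_s}$ vanish, and that $D_{ij}\dot u_{-s-1,j}=0$ for all $j$. Thus the whole vector $\dot u_{-s-1}$ vanishes. By induction on $s$,

$$\dot u_{0,i}\equiv0\ \Longrightarrow\ \text{the $i$th rows of $\lambda_0$ vanish and }\lambda_1=\dots=\lambda_{N-1}=0. \tag{a5}$$

Every linear functional on $\mathcal Z$ has the form $\sum_i\big(\alpha_ia_i+\sum_se_i'G_s\lambda_s^i\big)$, where $\lambda^i_0$ involves only the weights into unit $i$. Let $\dot u^i$ be given by (a4) for the directions $\lambda_s^i$. The value of the functional at $Z_{\mathbf z}$ is $\sum_i[\alpha_i\psi(u_{0,i})+\psi'(u_{0,i})\dot u^i_{0,i}]$. If the functional annihilates all $\delta Z_{\mathbf z}(\omega,\mathbf 1)$, then

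$$\sum_i\Big[\psi'(u_{0,i})\big(\alpha_i\,\delta u_{0,i}+\delta\dot u^i_{0,i}\big)+\psi''(u_{0,i})\,\delta u_{0,i}\,\dot u^i_{0,i}\Big]=0.$$

The coefficients of $\psi'$ and $\psi''$ are affine in $x_0$, so all of them vanish by lemma A. By (a1), $\delta u_{0,i}\neq0$ on a dense set. The coefficient of $\psi''$ then gives $\dot u^i_{0,i}\equiv0$, and (a5) gives $\lambda^i_s=0$ for all $s$. Therefore $\delta\dot u^i_{0,i}=0$, and the coefficient of $\psi'$ gives $\alpha_i=0$. ∎

**Proof of theorem 4.1.** We argue by duality, as in Cybenko (1989) and Hornik (1991). If the subspace is not dense, the Hahn–Banach theorem provides a compactly supported $\mathcal T\ne0$ which annihilates it. By compactness we can choose $\gamma$ with

$$\min_{\mathrm{supp}\,\mathcal T}c_1<\gamma<\min_{\mathrm{supp}\,\mathcal T}\min(2c_1,c_2). \tag{a6}$$

We show that $\mathcal T$ vanishes on $\{c_1<\gamma\}$, contradicting the first inequality. Below, $\chi$ always denotes a member of $C_c^\infty(-\infty,\gamma)$. Call a smooth map $P:\mathcal W\times\mathbb R^l\to\mathcal Z$ *level* if

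$$\langle\mathcal T,P(\omega,A_{\mathbf x}(\omega,\mathbf 1))\rangle$$

has the same value for all strings $\mathbf x$, and *null* if this value is zero.

*Step 1: every $Z_{\mathbf z}$ is level.* By lemma 2.1, $\langle\mathcal T,Z_t\rangle$ is a continuous function on $S^{\mathbb N}$, and $\mathcal T$ commutes with expectations. This function is therefore uncorrelated with every polynomial in finitely many inputs. By the Stone–Weierstrass theorem it has variance zero, so it is constant on $S^{\mathbb N}$.

Fix all but the last $m$ inputs, where $m\geq N+2$. The function is real analytic in these $m$ inputs on $\mathbb R^{km}$. As $S$ has nonempty interior, it takes the same constant value on all of $\mathbb R^{km}$. Let the earliest of the $m$ inputs be $\xi e_1$, and let $\xi\to\infty$. The state after this input tends to $\mathbf 1$ in $C^\infty(\mathcal W;\mathbb R^l)$. The remaining inputs form an arbitrary string $\mathbf x$ followed by $\mathbf z$, which proves the claim.

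*Step 2: if $P$ is level, then for all $\chi$, $\sigma$ and $\mathbf x$, the map*

$$(\omega,a)\mapsto\chi(c_1)\,\delta P(\omega,\sigma\mathbf 1)\,J_{\sigma,\mathbf x}(\omega,a)$$

*is null.* Starting from $\mathbf 1$, present an arbitrary string $\tilde{\mathbf x}$, then $\mathbf x$, and then the input $\sigma\xi e_1$. Put $U=U_{\mathbf x}(\omega,A_{\tilde{\mathbf x}}(\omega,\mathbf 1))$ and $\zeta_j=e^{-2c_j\xi}$. The final state has components

$$\tanh(\sigma c_j\xi+U_j)=\sigma\,\frac{1-\zeta_je^{-2\sigma U_j}}{1+\zeta_je^{-2\sigma U_j}}.$$

Let $F(\omega,\zeta)$ be $P$ evaluated at this state. Since $P$ is level, lemma B applies to $F$. The claim follows from

$$F_1=-2\sigma\,\delta P(\omega,\sigma\mathbf 1)\,J_{\sigma,\mathbf x}(\omega,A_{\tilde{\mathbf x}}(\omega,\mathbf 1)).$$

*Step 3.* Let $\mathcal M$ be the set of all $Y\in C^\infty(\mathcal W;\mathcal Z)$ such that $\chi(c_1)Y(\omega)J_{+,\mathbf x}(\omega,a)$ is null for all $\chi$ and $\mathbf x$. This is a closed linear subspace. By steps 1 and 2, it contains every $\delta Z_{\mathbf z}(\cdot,\mathbf 1)$.

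Let $Y\in\mathcal M$. Null maps are level, so step 2 can be repeated. Each time we take the new cutoff equal to one on the support of $\chi$. Applying step 2 to $\chi YJ_{+,\mathbf x}$ with $\sigma=+$ and an arbitrary string shows that $f_{\mathbf x}Y\in\mathcal M$. Applying it to $\chi YJ_{+,\emptyset}$ with $\sigma=-$ and the string $\mathbf x$ shows that

$$\chi(c_1)\,Y(\omega)\,\delta J_{+,\emptyset}(\omega,-\mathbf 1)\,J_{-,\mathbf x}(\omega,a)$$

is null. One more application with $\sigma=+$ gives $g_{\mathbf x}Y\in\mathcal M$.

By lemma C and closedness, $\mathcal M$ is stable under multiplication by all smooth functions. By lemma D, near each point of $\mathcal W$ there are finitely many members of $\mathcal M$ whose values form a basis of $\mathcal Z$. A partition of unity shows that $\mathcal M$ contains every smooth $Y$ with compact support. For all such $Y$ and all $\chi$,

$$\langle\mathcal T,\chi(c_1)\,Y\,J_{+,\emptyset}(\omega,\mathbf 1)\rangle=0.$$

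As $J_{+,\emptyset}>0$, $\mathcal T$ vanishes on $\{c_1<\gamma\}$. ∎

**Proof of theorem 4.2.** Write $E[Z_ty_t]=(\bar a,\bar G_0,\dots,\bar G_{N-1})$, and put $\bar h_0=X_0=0$. Then $w^*=\Sigma^{-1}\bar a$, and by (2) and (5),

$$\begin{aligned}
Q-Ey_t^2&=-\bar a'\Sigma^{-1}\bar a,\\
\bar h_{s+1}-\bar h_s&=\bar G_s'w^*-E\big[G_{t,s}'w^*\,(a_t-Ea_t)'w^*\big].
\end{aligned}$$

The right-hand sides involve the target only through $(\bar a,\bar G_0,\dots,\bar G_{N-1})$. By lemma 2.1, they are polynomials in these variables with coefficients smooth in $\omega$. They therefore define a continuous map from $C^\infty(\mathcal W;\mathcal Z)$ to $C^\infty(\mathcal W;\mathbb R^{1+Np})$. By theorem 4.1, it suffices to find smooth $\bar a,\bar G_s$ for which the right-hand sides equal $q$ minus a constant and $X_{s+1}-X_s$, respectively.

After changing $q$ outside a neighborhood of $K$, we may choose a constant $q_1>\sup q$. Put

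$$\alpha=\Big(\frac{q_1-q}{\mathbf 1'\Sigma\mathbf 1}\Big)^{1/2},\qquad\bar a=\alpha\,\Sigma\mathbf 1.$$

Then $-\bar a'\Sigma^{-1}\bar a=q-q_1$ and $w^*=\alpha\mathbf 1$, with $\alpha$ smooth and positive. The map $G\mapsto G'\mathbf 1$ is a linear bijection from $\mathcal G_0$ onto $\mathbb R^p$. Hence the remaining equations have smooth solutions $\bar G_s$ with values in $\mathcal G_0$. ∎

The proof of theorem 4.3 follows the ODE method (Kushner & Clark, 1978; Benaïm, 1999). We first bound the noise, using the telescoping device of McLeish (1975). Fix a target and a depth, let $\theta=[\omega',\beta']'$, and write (4) as $\hat\theta_{t+1}=\hat\theta_t+\eta_t\hat H_t$. Let $H_t(\theta)$ be the same increment computed at $\theta$ with the stationary states, and let $\bar H(\theta)=EH_t(\theta)$.

**Lemma E.** *Let $\Theta\subset\{|D|<1\}\times\mathbb R^{l+1}$ be compact, let $\hat\theta_0\in\Theta$ be nonrandom, and let $\nu\le\infty$ be the first time at which $\hat\theta_t\notin\Theta$. Put $\bar\eta=(\sum_t\eta_t^2)^{1/2}$. Then*

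$$E\sup_{t\le\nu}\Big|\sum_{i=0}^{t-1}\eta_i\big(\hat H_i-\bar H(\hat\theta_i)\big)\Big|\le M(\bar\eta+\bar\eta^2),$$

*where $M$ depends neither on $\hat\theta_0$ nor on $\{\eta_t\}$.*

**Proof.** Passing to the convex hull, we may assume that $\Theta$ is convex. Take $\rho$ from the proof of lemma 2.1. Put $\theta_t=\hat\theta_{\min(t,\nu-1)}$ for $t\ge0$ and $\theta_t=\hat\theta_0$ for $t<0$. Then $\theta_t$ depends only on inputs before time $t$, and $|\theta_{t+1}-\theta_t|\le M\eta_t$ for $t\ge0$. By the Cauchy–Schwarz inequality,

$$\sum_{t\ge0}\eta_t|\theta_t-\theta_{t-j}|\le Mj\bar\eta^2. \tag{a7}$$

For $0\le s\le t<\nu$,

$$|\hat a_s-a_s(\hat\omega_t)|\le\rho\,|\hat a_{s-1}-a_{s-1}(\hat\omega_t)|+M|\theta_s-\theta_t|.$$

The increment is a polynomial in the weights, finitely many inputs and the last $n+1$ states. Hence

$$|\hat H_t-H_t(\theta_t)|\le M\Big(\rho^t+\sum_{j\ge1}\rho^j|\theta_t-\theta_{t-j}|\Big),\qquad t<\nu.$$

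By (a7), replacing $\hat H_t$ by $H_t(\theta_t)$ changes the sums by at most $M(\bar\eta+\bar\eta^2)$.

Let $E_s^t$ denote expectation given $x_s,\dots,x_t$, with $E_{t+1}^t=E$. Then

$$H_t(\theta)-\bar H(\theta)=\sum_{j\ge0}\Delta_{t,j}(\theta),\qquad\Delta_{t,j}=E_{t-j}^tH_t-E_{t-j+1}^tH_t.$$

Each $\Delta_{t,j}(\theta)$ has mean zero and depends only on $x_{t-j},\dots,x_t$. By lemma 2.1, it and its $\theta$-derivative are bounded by $M\rho^j$ on $\Theta$. By (a7), replacing $\Delta_{t,j}(\theta_t)$ by $\Delta_{t,j}(\theta_{t-j})$ changes the sums by at most $Mj\rho^j\bar\eta^2$.

As $t$ runs through a residue class modulo $j+1$, the terms $\eta_t\Delta_{t,j}(\theta_{t-j})$ are martingale differences. By Doob's inequality, the $j+1$ classes together contribute at most $M(j+1)\rho^j\bar\eta$ to the expected supremum. Summing over $j$ completes the proof. ∎

**Proof of theorem 4.3.** By B.2, the compact set $\{\varphi_\tau(\omega):\omega\in B,\ T/2\le\tau\le T\}$ has positive distance from $L\setminus B$. Choose $\epsilon_1\in(0,\epsilon)$ smaller than this distance, and so small that the closed $\epsilon_1$-neighborhood $K$ of $B$ lies in $\mathcal W$. Let $M_X$ be a Lipschitz constant of $X$, and put

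$$\epsilon_2=\min\{\epsilon,\ \epsilon_1e^{-M_XT}/(2T)\}.$$

Theorem 4.2 gives a target $y^1$ for which $|\bar h_n-X|\le\epsilon_2$ and $|Q-q-q_0|\le\epsilon_2$ on $K$. We use the target $\kappa y^1$, with a small $\kappa$ to be chosen. This multiplies $Q$ by $\kappa^2$, which proves (a).

From now on $\beta^*$ and $\bar h_n$ refer to $y^1$, and $M$ depends neither on $\kappa$ nor on $\{\eta_t\}$. Put $\beta_t=\hat\beta_t/\kappa$. The mean increments of $\beta_t$ and $\hat\omega_t$ per unit learning rate are

$$-\Gamma(\omega)(\beta-\beta^*(\omega))\qquad\text{and}\qquad\kappa^2\,\Pi h(\omega,\beta).$$

Here $\Gamma$ is the second moment matrix of $[a_t',1]'$, and $h$ is a smooth map, free of $\kappa$, with $h(\omega,\beta^*(\omega))=\bar h_n(\omega)$. By lemma 2.1, $\Gamma\ge\mu I$ on $K$ for some $\mu>0$.

Let $R=\max_K|\beta^*|$, and let $\nu$ be the first time at which $\hat\omega_t\notin K$ or $|\beta_t|>2R+1$. Let $d^\beta_t$ and $d^\omega_t$ be the sums of actual minus mean increments of $\beta_i$ and $\hat\omega_i$ over $i<t$. Given $\kappa$, lemma E and Markov's inequality allow us to choose $\eta^*\le\kappa^4$ so that, with probability at least $1-\epsilon$,

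$$|d_t^\beta|+|d_t^\omega|\le\kappa^2\qquad\text{for all }t\le\nu.$$

We work on this event. Note that $\eta_t\le\kappa^2$ for all $t$.

Extend $\beta^*$ from $K$ to a Lipschitz map on $\mathbb R^p$, and put $z_t=\beta_t-d_t^\beta-\beta^*(\hat\omega_t-d_t^\omega)$. For $t\le\nu$, $z_t$ differs from $\beta_t-\beta^*(\hat\omega_t)$ by at most $M\kappa^2$. For small $\kappa$ and $t<\nu$, the form of the mean increments gives

$$|z_{t+1}|\le(1-\mu\eta_t)|z_t|+M\kappa^2\eta_t.$$

With $\pi_t=\prod_{i<t}(1-\mu\eta_i)$, we obtain

$$|\beta_t-\beta^*(\hat\omega_t)|\le R\pi_t+M\kappa^2,\qquad t\le\nu. \tag{a8}$$

Since $\sum_t\eta_t\pi_t\le1/\mu$ and $\Pi X=X$, it follows that for $s\le t\le\nu$ with $\tau_t-\tau_s\le T$,

$$\Big|\hat\omega_t-\hat\omega_s-\sum_{i=s}^{t-1}(\tau_{i+1}-\tau_i)X(\hat\omega_i)\Big|\le T\epsilon_2+M\kappa^2.$$

The points $\varphi_{\tau_i-\tau_s}(\hat\omega_s)$ satisfy the same inequality with right-hand side $M\kappa^2$, because the steps $\tau_{i+1}-\tau_i$ are at most $\kappa^4$. The discrete Gronwall inequality gives, for small $\kappa$,

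$$|\hat\omega_t-\varphi_{\tau_t-\tau_s}(\hat\omega_s)|\le e^{M_XT}(T\epsilon_2+M\kappa^2)\le\epsilon_1. \tag{a9}$$

It remains to show that $\nu=\infty$. Take $\kappa$ so small that also $\kappa^4\le T/2$ and $M\kappa^2\le1$ in (a8). Suppose that $s<\nu$ and $\hat\omega_s\in B$, as is the case for $s=0$. If $\tau_\nu-\tau_s\le T$, then (a9) and B.2 give $\hat\omega_\nu\in K$, and (a8) gives $|\beta_\nu|\le2R+1$. This contradicts the definition of $\nu$.

Hence there is $t<\nu$ with $T/2\le\tau_t-\tau_s\le T$. As $\hat\omega_t\in L$, (a9) and the choice of $\epsilon_1$ show that $\hat\omega_t\in B$. Repeating the argument from $t$ yields $\nu=\infty$, and (b) follows from (a9). ∎
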